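# The worst case of the all-integer cutting plane algorithms of Gomory and Glover is Ackermannian

Claude

*Autonomous unpublished manuscript*

We study Gomory's dual all-integer algorithm and Glover's primal cutting plane algorithm under their textbook rules, which give priority to the topmost violated row, with the nonnegativity rows placed last. Both algorithms are known to be finite. We show that neither admits a primitive recursive bound on its number of pivots, even on 0–1 programs with small coefficients. If $F_m$ is the $m$th level of the Ackermann hierarchy, then fewer than $10m$ variables can force $F_m(2)$ pivots. Conversely, $F_{n+5}(\Delta)$ pivots suffice for $n$ variables and entries bounded by $\Delta\ge4$. We also prove that deciding whether a given variable ever enters the basis is Ackermann-complete. On one of our families, the LP-based lifting of Dey and Richard reduces the run of Glover's algorithm to a single pivot.

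*Key words:* Integer Programming, All-Integer Cutting Plane Algorithm, Primal Cutting Plane Algorithm, Ackermann Function

## 1. Introduction

An all-integer cutting plane algorithm adds a cut before each pivot so that the pivot element is $\pm1$ and the tableau stays integral. Gomory (1963) gave the dual algorithm of this type. Young (1965) gave the first finite primal one, which Young (1968) and Glover (1968) then simplified. Finiteness depends on lexicographic rules for choosing the entering column and the source row of the cut; see Garfinkel and Nemhauser (1972) for the rules and Mathis (1971) for a failure of convergence without them.

These algorithms are known for long sequences of pivots that leave the objective unchanged while the tableau entries grow. Arnold and Bellmore (1974) proposed skipping such pivots, Letchford and Lodi (2002) proposed stronger cuts, and Dey and Richard (2009) lifted the cut coefficients by linear programming (LP). In the experiments of Dey and Richard on knapsack problems with 15 variables and 10 rows, Glover's algorithm added about 143,000 cuts on average and never proved optimality. Their lifted variant needed about 23 cuts. The guarantee available for both was finite convergence.

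It is therefore natural to ask how long a finite run can be. Finkel'shtein (1970) and Jeroslow and Kortanek (1971) showed, for Gomory's all-integer and fractional algorithms respectively, that the number of cuts is not bounded in terms of the dimension. Exponential lower bounds are known for cutting plane proofs (Pudlák 1997) and for lexicographic Gomory methods in dimension three (Lee 2026). Nourie and Venta (1982) bounded the number of cuts of the fractional algorithm from above. For the all-integer algorithms, we know of no earlier general upper bound and of no lower bound beyond exponential.

In this paper we answer the question for the rules stated in Section 2.1. Define
$$F_0(x)=x+1,\qquad F_{k+1}(x)=F_k^{\,x}(x),$$
where the superscript denotes iteration. Thus $F_1(x)=2x$ and $F_2(x)=x2^x$. The function $m\mapsto F_m(2)$ eventually exceeds every primitive recursive function. We prove the following for each of the two algorithms.

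1. Some 0–1 program with fewer than $10m$ variables and coefficients of order $m$ requires more than $F_m(2)$ pivots. With $m=4$, fewer than forty variables force more pivots than a tower of 2048 twos.
2. With $n$ variables and entries bounded by $\Delta\ge4$, there are at most $F_{n+5}(\Delta)$ pivots. Hence the worst case lies at level $\Theta(n)$ of the hierarchy.
3. Deciding whether a given variable ever enters the basis is Ackermann-complete. No primitive recursive method of skipping pivots can therefore predict the run.

The third result parallels the PSPACE-completeness of predicting simplex paths (Adler et al. 2014, Fearnley and Savani 2015). Our lower bounds use a specific order of the rows and assume exact arithmetic. We make no claim about other source row rules.

Several ingredients are standard. Counters reloaded with a growing number are the usual way to generate the functions $F_k$ (see Schnoebelen 2010). One of our gadgets is a chip-firing game on a triangle (Björner et al. 1991). The upper bound uses a length argument for controlled sequences (see Figueira et al. 2011). Our contribution is to make the rounding in Gomory's cuts carry out these computations.

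In Section 2, we review the algorithms and identify steps on which they agree. In Section 3, we construct the instances and prove the lower bounds. In Section 4, we give the upper bound and the completeness result. We conclude in Section 5.

## 2. All-integer algorithms

In this section we state the two algorithms (Section 2.1) and show how a single construction can serve for both (Section 2.2).

### 2.1. Review of the algorithms

A tableau expresses variables as $x_i=a_{i0}-\sum_{j=1}^n a_{ij}t_j$, where the $t_j$ are nonbasic and all entries are integers. Row 0 is the objective, which is maximized. It is followed by the slacks of the constraints, in input order. The last $n$ rows express the variables that were initially nonbasic. Cut rows are discarded after pivoting. We write $a_j$ for column $j$ and $\prec$ for the lexicographic order.

Gomory's algorithm starts with $a_j\succ0$ for all $j\ge1$. It uses a lower bound on the objective, which we normalize to $x_0\ge0$.

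**Table 1: Gomory's all-integer algorithm**

1. If $a_0\ge0$, stop. Otherwise let $q$ be the topmost row with $a_{q0}<0$.
2. Let $J=\{j\ge1: a_{qj}<0\}$. If $J=\emptyset$, stop. Otherwise let $a_k$ be the lexicographically smallest column with $k\in J$.
3. Let $\mu_k=1$ and $\mu_j=\sup\{\mu\in\mathbb Z: a_j-\mu a_k\succ0\}$ for $j\in J\setminus\{k\}$. Let $\lambda=\max_{j\in J}(-a_{qj}/\mu_j)$.
4. Add the cut $\sum_j\lfloor a_{qj}/\lambda\rfloor t_j\le\lfloor a_{q0}/\lambda\rfloor$ and pivot. This replaces $a_j$ by $a_j+\lfloor a_{qj}/\lambda\rfloor a_k$ for all $j\ne k$, including $j=0$. Return to Step 1.

Glover's algorithm starts with $a_{i0}\ge0$ for all $i\ge1$. One constraint is the *special row*, with index $*$. We always take it to be the customary $\sum_j t_j\le M$, where $M\ge1$. Steps 2 and 3 below are Rules 1 and 2 of Dey and Richard (2009), who follow Garfinkel and Nemhauser (1972).

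**Table 2: Glover's algorithm**

1. If $a_{0j}\ge0$ for all $j\ge1$, stop.
2. Among the columns $j\ge1$ with $a_{*j}\ge1$, choose $k$ so that $\nu=a_k/a_{*k}$ is lexicographically smallest.
3. A source row $q$ chosen under (b) is retained as long as $\nu_q>a_{q0}$. If no row is retained, choose $q$ as follows.
   - (a) If $a_{*k}>a_{*0}$, take the special row.
   - (b) Otherwise take the topmost row $q\ne0$ with $\nu_q>a_{q0}$.
   - (c) If there is none, take a row $q\ne0$ with $a_{qk}\ge1$ that minimizes $\lfloor a_{q0}/a_{qk}\rfloor$, say the topmost.
4. Add the cut $\sum_j\lfloor a_{qj}/a_{qk}\rfloor t_j\le\lfloor a_{q0}/a_{qk}\rfloor$ and pivot. This replaces $a_j$ by $a_j-\lfloor a_{qj}/a_{qk}\rfloor a_k$ for all $j\ne k$, including $j=0$, and $a_k$ by $-a_k$. Return to Step 1.

Dey and Richard also allow an ordinary pivot when the ratio test returns a pivot element of 1. We discuss this shortcut after Theorem 7.

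### 2.2. Regular steps

A *configuration* is a list $(p;d_1,\dots,d_n)$ of integer vectors with every $d_j\prec0$. It describes the objective and constraint rows of the tableau with $a_0=p$ and $a_j=-d_j$. We write $v[q]$ for the entry of $v$ in row $q$, and $O$ for the objective row.

**Definition 1** The step $(q,d_k)$ is *regular* in a configuration if

1. $q$ is the topmost row in which $p$ is negative, and $p[q]=-1$;
2. $p[O]>0=d_k[O]$ and $\lambda:=d_k[q]>0$;
3. $d_j':=d_j-\lceil d_j[q]/\lambda\rceil d_k\prec0$ for all $j\ne k$.

The step replaces $p$ by $p+d_k$ and $d_j$ by $d_j'$ for $j\ne k$.

A column is left unchanged exactly when its entry in row $q$ lies in $(-\lambda,0]$. We use this observation constantly.

**Proposition 2** If $(q,d_k)$ is regular, it is the next pivot of Gomory's algorithm.

**Proof** The source row is $q$. For $j\in J\setminus\{k\}$, condition 3 gives $a_j\succ\lceil d_j[q]/\lambda\rceil a_k\succeq a_k$. Hence $k$ is selected and $\mu_j\ge d_j[q]/\lambda$. The maximum in Step 3 is therefore $d_k[q]$, and Step 4 is the stated update. □

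For Glover's algorithm we use the *homogenization* of a configuration. This is the integer program
$$\max\ 2v(y)[O]\quad\text{s.t.}\quad -2v(y)[q]\le0\ \ (q\ne O),\quad \sum_{j=0}^n y_j\le1,\quad y\in\mathbb Z_+^{n+1},\tag{1}$$
where $v(y)=py_0+\sum_{j\ge1}(p+d_j)y_j$. The last constraint is the special row.

We write $[\sigma,v]$ for a column with entry $\sigma$ in the special row and entries $-2v$ in the rows of the configuration. Step 2 of Table 2 then selects the column with $\sigma>0$ and $v/\sigma$ lexicographically largest.

A tableau *represents* $(p;d_1,\dots,d_n)$ if it has the right-hand side of (1), no source row is retained, and its columns are, in some order, $[1,p]$ and $[\sigma_j,d_j+\sigma_jp]$ for integers $\sigma_1,\dots,\sigma_n$. The initial tableau of (1) is of this form.

**Proposition 3** Suppose a tableau represents a configuration in which $(q,d_k)$ is regular. Then Glover's algorithm makes $\lambda$ degenerate pivots and reaches a tableau representing the next configuration. These pivots occur only in the positions of $[1,p]$ and of column $k$.

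**Proof** Since every $d_j\prec0$, the column $[1,p]$ is selected. Case (b) gives the source row $q$, in which this column has entry 2. The pivot yields the columns
$$-[1,p]\qquad\text{and}\qquad\big[d_j[q],\ d_j+d_j[q]\,p\big]\quad(j=1,\dots,n).\tag{2}$$
None has a positive tableau entry in row $q$, so $q$ is not retained.

Put $C_t=[t,d_k+tp]$. For $j\ne k$, write $d_j[q]=(\gamma_j-1)\lambda+\rho_j$ with $1\le\rho_j\le\lambda$, so that $d_j'=d_j-\gamma_jd_k$. In (2), column $k$ is $C_\lambda$ and column $j$ is
$$[0,d_j']+(\gamma_j-1)C_\lambda+C_{\rho_j}.$$
If $d_j[q]>0$, then $d_j/d_j[q]\prec\gamma_jd_k/d_j[q]\preceq d_k/\lambda$. Hence $C_\lambda$ is selected next.

If $\lambda\ge2$, the special row is the source. With $t=\lambda-1$, the pivot produces
$$C_t,\qquad -C_{t+1},\qquad [0,d_j']+C_{\rho_j}\ \ (\rho_j\le t),\qquad [0,d_j']\ \ (\rho_j>t).\tag{3}$$
In (3), $C_t$ is selected because $(d_j'+d_k)/\rho_j\prec d_k/t$ whenever $\rho_j\le t$. If $t\ge2$, the special row is again the source. The pivot turns $-C_{t+1}$ into $2C_t-C_{t+1}=C_{t-1}$ and subtracts $C_t$ from the columns with $\rho_j=t$. This gives (3) with $t-1$ in place of $t$.

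After $\lambda$ pivots in all, one column is $C_1=[1,p+d_k]$. Each of the others is $[0,d_k]$ or $[0,d_j']$ plus an integer multiple of $C_1$. Every cut had right-hand side 0. Every selected column had negative reduced cost by condition 2, so the algorithm did not stop. □

In both proofs, all comparisons and all choices of a source row are decided in the rows of the configuration or by case (a). Rows placed below the configuration have no influence. In particular, we may append upper bounds of 1 on all variables and obtain 0–1 programs.

## 3. A tableau that counts

We now build a configuration that acts as an odometer. Whenever one of its digits reaches zero, that digit is reloaded with the current time. The main difficulty is to store the time in the columns while the control rows of $p$ remain periodic. We give the construction in Section 3.1, analyze it in Section 3.2, and derive the lower bounds in Section 3.3.

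### 3.1. Construction

**Definition 4** A *register system* with $m\ge2$ levels consists of

- disjoint ordered sets $K_0,\dots,K_{m-1}$ of *registers*, with union $K$;
- an integer matrix $G$ indexed by $K$, with $\lambda_r:=G_{rr}\ge1$ and $-\lambda_r<G_{rr'}\le0$ for $r'\ne r$;
- a map $\pi:K\to\{0,\dots,m\}$.

For $0\le i\le m-2$, the set $\pi^{-1}(i)$, called *pump $i$*, must consist of three registers of $K_0$. They must form a diagonal block of $G$ with 2 on the diagonal and $-1$ elsewhere, and their rows and columns of $G$ must vanish outside this block.

Section 3.3 needs only the pumps. Further registers are used in Section 4.

Let $\ell_i=|K_i|+3$. At level $i$, indices $k$ range over $0,\dots,\ell_i-1$ and are read modulo $\ell_i$. The rows, from top to bottom, are

1. the objective $O$;
2. the counters $Y_{m-1},\dots,Y_0$;
3. the stores $U_0,\dots,U_m$;
4. for $i=m-1,\dots,0$ in turn, the rows $B_r$ $(r\in K_i)$, then the rows $A_r$ $(r\in K_i)$, then the rows $R_{ik}$.

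We identify each row with its unit vector and use two abbreviations.

- If $1\le k\le\ell_i-3$ and $r$ is the $k$th register of $K_i$, let $\hat A_{ik}=2\lambda_rA_r$. For the other three values of $k$, let $\hat A_{ik}=0$.
- Let $w_0=0$. For $i\ge1$, let $w_i=A_r+B_r$, where $r$ is the first register of pump $i-1$.

The configuration depends on integer parameters: a *time* $\tau\ge1$, *digits* $z_0,\dots,z_{m-1}\ge0$, and *stamps* $s_0,\dots,s_{m-2}\in[1,\tau]$. Its columns are
$$\begin{aligned}
f_r&=-2U_{\pi(r)}+\sum_{r'\in K}G_{r'r}(A_{r'}+B_{r'}) &&(r\in K),\\
g_i&=-\ell_iY_i+3U_i &&(0\le i<m),\\
e_{ik}&=-Y_i+2R_{ik}-R_{i,k+1}-R_{i,k+2}+\hat A_{ik}-\hat A_{i,k+1}+c_{ik}&&(0\le i<m,\ 0\le k<\ell_i).
\end{aligned}\tag{4}$$
Here $c_{ik}=0$ except for
$$\begin{aligned}
c_{i,\ell_i-2}&=-U_i-w_i,\qquad c_{i,\ell_i-1}=-2U_i,\\
c_{i0}&=w_i+2\ell_{i-1}s_{i-1}Y_{i-1}+6(\tau-s_{i-1})U_{i-1}\qquad(i\ge1).
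\end{aligned}\tag{5}$$
Its point is
$$p=2O+\sum_{i<m}(2\ell_iz_i-1)Y_i+2\sum_{i\le m}U_i+\sum_{r\in K}\big((2\lambda_r-1)A_r+(\lambda_r-1)B_r\big)+\sum_{i<m}\sum_{k\ge2}R_{ik}-R_{00}.\tag{6}$$

All columns are lexicographically negative. The column $e_{i0}$ reloads digit $i-1$. Pump $i-1$ records elapsed time in its $U_{i-1}$ entry, and $g_{i-1}$ transfers this record to its $Y_{i-1}$ entry.

### 3.2. Sweeps

A *sweep of level $i$* is the following sequence of steps. Column names refer to the current value of the column.

1. The step $(R_{00},e_{00})$ if $i=0$, or $(Y_{i-1},e_{i0})$ if $i\ge1$.
2. For $k=1,\dots,\ell_i-3$, with $r$ the $k$th register of $K_i$, the three steps $(A_r,f_r)$, $(R_{ik},e_{ik})$, $(B_r,f_r)$.
3. The steps $(R_{i,\ell_i-2},e_{i,\ell_i-2})$, $(R_{i,\ell_i-1},e_{i,\ell_i-1})$, $(U_i,g_i)$.

**Proposition 5** In each case below, the sweep consists of regular steps and ends in a configuration of the form (4)–(6).

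- (a) If all digits are positive, a sweep of level 0 increases $\tau$ by 1, decreases $z_0$ by 1, and sets $s_0$ to the new time.
- (b) Let $1\le i<m$. Suppose that $z_{i-1}=0$, all other digits are positive, and $s_{i-1}=\tau$. A sweep of level $i$ sets $z_{i-1}=\tau$, decreases $z_i$ by 1 and, if $i\le m-2$, sets $s_i=\tau$.

All other parameters are unchanged.

**Proof** We will see that only columns $e_{jk}$ change, and only by multiples of the $f_r$ or of $g_{j-1}$. The first nonzero entry of $e_{jk}$ thus remains the $-1$ in row $Y_j$. Hence condition 3 of Definition 1 holds throughout. It remains to identify the topmost negative rows and the changes in the columns.

The nonzero column entries in any row $R_{jk}$ are $2,-1,-1$. A step on such a row therefore changes no column.

*First step.* In case (a), the only negative entry of $p$ is $p[R_{00}]=-1$. In case (b), the topmost one is $p[Y_{i-1}]=-1$. The pivot entry is then $2\ell_{i-1}\tau$, and the other nonzero entries of the row are $-1$ and $-\ell_{i-1}$. In both cases no column changes.

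*Intermediate points.* Write $\ell=\ell_i$. For $1\le k\le\ell$, let $p^k=p+e_{i0}+\dots+e_{i,k-1}$, using the vectors at the start of the sweep. The following properties of $p^k$ are read off from (4)–(6).

- All counters are nonnegative.
- All stores equal 2, except that $U_i$ equals 1 for $k=\ell-1$ and $-1$ for $k=\ell$. In case (b) this uses $s_{i-1}=\tau$.
- We have $B_r\ge\lambda_r-1$ and $A_r\ge2\lambda_r-1$ for all $r$, except that $A_r=-1$ if $r$ is the $k$th register of $K_i$. For $r\in K_i$ we have $B_r=\lambda_r-1$.
- For $k<\ell$, the negative entries in rows $R$ are $R_{ik}=-1$ and, if $i\ge1$, $R_{00}=-1$.

*Register steps.* Let $r$ be the $k$th register of $K_i$. We show that its three steps lead from $p^k$ to $p^{k+1}$. If $r$ lies in pump $j-1$, we postpone the two columns containing $\pm w_j$.

At $p^k$, the topmost negative row is $A_r$. In this row, $f_r$ has entry $\lambda_r$ and every other $f_{r'}$ has an entry in $(-\lambda_r,0]$. The columns $e_{ik}$ and $e_{i,k-1}$ have entries $2\lambda_r$ and $-2\lambda_r$. The step changes them to $e_{ik}-2f_r$ and $e_{i,k-1}+2f_r$.

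At $p^k+f_r$, all stores and all rows $A$ and $B$ are nonnegative, by the bounds on $G$. The topmost negative row is therefore $R_{ik}$. The step adds $e_{ik}-2f_r$ and reaches $p^{k+1}-f_r$.

At this point $B_r=-1$. No row above $B_r$ is negative, since $-f_r$ is nonnegative outside $A_r$ and $B_r$. In row $B_r$, the two modified columns have entries $-2\lambda_r$ and $2\lambda_r$. The step $(B_r,f_r)$ restores both and reaches $p^{k+1}$.

*Pumps.* We return to the postponed columns, which can be affected only when $i=0$. In the rows of pump $j-1$, the column $e_{j,\ell_j-2}$ has entries $-1$ or $0$, so it never changes. The column $e_{j0}$ has equal entries in the rows $A$ and $B$ of this pump. Under the three steps $(A_r,f_r)$ they evolve as
$$(1,0,0)\to(-1,1,1)\to(0,-1,2)\to(1,0,0).$$
Each of these steps subtracts $f_r$ once, and the ensuing step $(B_r,f_r)$ does nothing to the column. The net effect is to add $6U_{j-1}$ to $e_{j0}$. By (5), this is the effect of increasing $\tau$ by 1.

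*Last steps.* The topmost negative rows of $p^{\ell-2}$, $p^{\ell-1}$ and $p^{\ell}$ are $R_{i,\ell-2}$, $R_{i,\ell-1}$ and $U_i$, each with value $-1$. In row $U_i$, the pivot entry is 3. All other entries lie in $\{0,-1,-2\}$, except that $e_{i+1,0}$, if it exists, has entry $6(\tau-s_i)$ for the updated time $\tau$. The step subtracts $2(\tau-s_i)g_i$ from this column. Its $U_i$ entry becomes 0 and its $Y_i$ entry becomes $2\ell_i\tau$, which sets $s_i=\tau$.

Finally, $p^\ell+g_i$ equals $p-2\ell_iY_i$ in case (a) and $p-2\ell_iY_i+2\ell_{i-1}\tau Y_{i-1}$ in case (b). These are the stated changes in the digits. □

Fix $N\ge2$. The *initial configuration* has its time, digits and stamps all equal to $N$.

**Proposition 6** From the initial configuration, a sequence of sweeps leads to the configuration with
$$\tau=z_0=\dots=z_{m-2}=F_m(N),\qquad z_{m-1}=0.$$
The last sweep has level $m-1$. Sweeps of level 1 occur at the times $2N,4N,8N,\dots,F_m(N)$.

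**Proof** We prove the following claim by induction on $i<m$. Suppose that all digits are positive and $z_0=\dots=z_{i-1}=\tau$. Then, after some sweeps of lower levels, a sweep of level $i$ ends at time $F_i(\tau)$. At its end, $z_i$ has decreased by 1 and the higher digits are unchanged. Moreover $z_0,\dots,z_{i-1}$, and $s_i$ if it exists, all equal $F_i(\tau)$.

For $i=0$ this is Proposition 5(a). For $i+1$, we have $z_i=\tau$, so the claim for $i$ applies $\tau$ times in succession. The time is then $F_i^\tau(\tau)=F_{i+1}(\tau)$, the digit $z_i$ is zero, and $s_i$ is the current time. Proposition 5(b) supplies the sweep of level $i+1$.

Applying the claim $N$ times with $i=m-1$ gives the final configuration. Each sweep of level 1 sets $z_0=\tau$, so the next one occurs at time $2\tau$. □

We call a column *passive* if its entry in row $O$ is $-1$. Every pivot column above has entry 0 in that row, so a passive column stays lexicographically negative whatever is added to it. Hence we may adjoin a passive column without affecting regularity or the evolution of the other vectors.

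### 3.3. Lower bounds

**Theorem 7** Let $m,N\ge2$ and $M\ge1$. There are feasible 0–1 programs with fewer than $10m$ variables and $O(m)$ constraints, ordered as specified below, with the following properties.

- (a) On the first, whose entries are at most $6mN$ in absolute value, the algorithm of Table 1 makes more than $F_m(N)$ consecutive pivots without changing the objective.
- (b) On the second, whose entries are $O(mN+M)$ and whose special row is $\sum_jy_j\le M$, the algorithm of Table 2 makes more than $F_m(N)$ consecutive degenerate pivots.

In both runs, some tableau entry exceeds $F_m(N)$ in absolute value.

**Proof** Use the register system that consists only of the pumps, with the row order of Section 3.1. Then $\ell_0=3m$ and $\ell_i=3$ for $i\ge1$. There are $10m-6$ columns, and the initial entries are at most $6mN$ in absolute value.

By Proposition 6, there are $F_m(N)-N\ge F_m(N)/2$ sweeps of level 0, each with at least four steps. At the end, $p[Y_0]=6mF_m(N)-1$.

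For (a), adjoin the passive column $h=-O+R_{00}$ and the upper bounds. The program is feasible because $p+h\ge0$ initially. Now apply Proposition 2.

For (b) with $M=1$, apply Proposition 3 to the homogenization (1).

For general $M$, insert a row $W$ directly below $O$, in which $p$ and all $d_j$ vanish, and put $p^\circ=3O-W$. Take zero right-hand sides in the rows of the configuration, append the upper bounds, and use the initial columns
$$[1,p^\circ],\qquad[1,p^\circ+d_j]\ \ (1\le j\le n),\qquad[1,p-(M-1)p^\circ].$$
The first column is selected, with source row $W$. The pivot yields $[-1,-p^\circ]$, the columns $[0,d_j]$, and $[M,p]$.

Apart from $[-1,-p^\circ]$, this is a representing tableau whose special row has been multiplied by $M$. That scaling affects no choice and no cut in the proof of Proposition 3.

It remains to check that the extra column is never selected. The quantity $Mv[O]-2\sigma$ is $2-3M<0$ for that column and 0 for all others, and pivots in the other columns preserve these values. Whenever the extra column has $\sigma>0$, its ratio $v[O]/\sigma$ is therefore below the value $2/M$ of its competitors. □

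Taking $M$ equal to the number of variables gives the special row that Dey and Richard use for 0–1 programs.

Their shortcut for unit pivot elements never applies during the pivots counted in (b), if ties in the ratio test go to the topmost row. Indeed, in every step some row $R_{0k}$ is nonpositive in $p$ and negative in $p+d_k$. Each selected column $C_t$ therefore has a positive entry in a row of the configuration. The same is true of $[1,p]$ and $[1,p^\circ]$. These rows come first, and they have right-hand side 0 and even entries.

We next consider the modified Glover algorithm (MGA) of Dey and Richard. Before each pivot, it lifts the cut coefficient of every nonbasic variable other than the entering one. It does so by solving an LP in which that variable is fixed to 1, and it deletes the variable if this LP is infeasible.

**Corollary 8** On the programs (1) used in Theorem 7(b) for $M=1$, MGA stops after one pivot. Hence the speedup that LP-based lifting can give Glover's algorithm has no primitive recursive bound in the input size.

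**Proof** The entering variable is $y_0$. For $j\ge1$, fixing $y_j=1$ forces all other variables to 0, so the LP is feasible only if $p+d_j\ge0$. This vector is negative in row $R_{01}$ if $d_j=e_{00}$, and in row $R_{00}$ otherwise. All these variables are therefore deleted. The cut is $y_0\le0$, and one pivot gives an optimal tableau. □

## 4. Complexity of predicting a run

In Section 4.1, we show that the growth in Theorem 7 is of the largest possible type. In Section 4.2, we show that a run can simulate any computation of comparable length.

### 4.1. Upper bound

**Theorem 9** Suppose the initial tableau has $n$ nonbasic variables and entries at most $\Delta\ge4$ in absolute value. Then each algorithm of Section 2.1 stops within $F_{n+5}(\Delta)$ pivots, and no tableau entry exceeds this bound in absolute value.

The proof, given in the appendix, quantifies the classical lexicographic argument.

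### 4.2. Ackermann-completeness

The class ACK consists of the languages decidable in time $F_\psi(\psi)$, where $\psi$ is a primitive recursive function of the input length. Completeness refers to primitive recursive many-one reductions. The class is insensitive to the usual variations in the definition of $F_k$, and its complete problems are not primitive recursive; see Schmitz (2016).

We perform the computation inside the passive column
$$h=-O-\sum_{r\in K}\beta_r(A_r+B_r),$$
where the $\beta_r$ are integers that vanish on the pumps. As we verify next, throughout the run of Proposition 6 this column equals its initial value plus $\sum_r\xi_rf_r+\gamma g_{m-1}$, for integers $\xi_r$ and $\gamma$ that start at 0.

In this form, its entries in rows $A_r$ and $B_r$ both equal $(G\xi)_r-\beta_r$. The step $(A_r,f_r)$ therefore executes the assignment
$$\xi_r\leftarrow\Big\lfloor\frac{\beta_r-\sum_{r'\ne r}G_{rr'}\xi_{r'}}{\lambda_r}\Big\rfloor,\tag{7}$$
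and the ensuing step $(B_r,f_r)$ does nothing to the column. The pump registers remain 0. The column thus vanishes in all other source rows except possibly $U_{m-1}$, whose step changes only $\gamma$.

A *floor program* is a finite sequence of assignments $u\leftarrow\lfloor L\rfloor$, where $L$ is a rational affine function of integer variables.

**Proposition 10** Let $\Pi_0$ and $\Pi_1$ be floor programs on common variables that are initially 0. We can construct registers in $K_0$ and $K_1$, in addition to the pumps, together with $G$ and $\beta$, so that each sweep of level $i\in\{0,1\}$ simulates one execution of $\Pi_i$ through (7). Between sweeps, any variable assigned only by $\Pi_0$ is equal to some $\xi_r$.

The proof is in the appendix.

**Theorem 11** For each algorithm of Section 2.1, the following problem is ACK-complete: given an initial tableau and a nonbasic variable, decide whether that variable ever enters the basis. Hardness holds for 0–1 programs.

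**Proof** Membership follows from Theorem 9 by running the algorithm.

For hardness, fix a language in ACK and an input. We can compute an integer $N\ge3$ and a deterministic one-tape Turing machine $\mathcal M$ with the following property. Started on a blank tape, $\mathcal M$ halts within $\theta=F_N(N)$ moves, and it accepts exactly when the input is in the language. We take $m=N+1$.

*The programs.* Encode a tape symbol and an optional head mark by a digit in $\{0,\dots,b-1\}$, with 0 an unmarked blank. The variables $u$ and $u'$ are stacks of such digits, and $\eta$ is a finite control state. For lookup tables $\delta$ and $\delta'$ described below, define
$$\begin{aligned}
\Pi_0:\quad&a\leftarrow u-b\lfloor u/b\rfloor;\quad u\leftarrow\lfloor u/b\rfloor;\quad(a,\eta)\leftarrow\delta(a,\eta);\quad u'\leftarrow bu'+a;\\
&\varphi\leftarrow-1\text{ if }\eta\text{ records acceptance, and }\varphi\leftarrow0\text{ otherwise}.\\
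\Pi_1:\quad&\text{exchange }u\text{ and }u';\quad\eta\leftarrow\delta'(\eta).
\end{aligned}$$
These can be written as floor programs with auxiliary variables. Indeed, for $0\le y,j<Q$, the indicator of $y\ge j$ is $\lfloor(y+Q-j)/Q\rfloor$. Every function on $\{0,\dots,Q-1\}$ is a linear combination of these indicators.

*The simulation.* By Proposition 6, $\Pi_0$ is executed in *passes* of lengths $N,2N,4N,\dots$, each followed by $\Pi_1$. Each pass after the first reads the cells written in the preceding pass in reverse order, followed by equally many blanks.

The control state records the state of $\mathcal M$, the direction of the pass, and a few auxiliary bits. The table $\delta'$ reverses the direction and resets these bits. The table $\delta$ marks the first cell of the first pass. In each later pass, it makes at most one move of $\mathcal M$. If that move goes in the direction of the pass, it rewrites the marked cell and shifts the mark to the next cell read. This next cell exists because the marked cell lies in the first half of the pass.

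Until $\mathcal M$ halts, at least one move is thus made in every two passes after the first. Moreover,
$$F_m(N)=F_N^N(N)\ge F_2(F_2(\theta))\ge N2^{2\theta+1},$$
so there are at least $2\theta+1$ passes. Hence $\varphi$ stays 0 if $\mathcal M$ rejects. If $\mathcal M$ accepts, $\varphi$ changes permanently to $-1$ before the last sweep.

*Reading the answer.* Let $r^*$ be a register holding $\varphi$. Set $\pi(r^*)=m-1$, and set $\pi(r)=m$ for the other registers outside the pumps. Then $h[U_{m-1}]=-2\xi_{r^*}+3\gamma$.

If $\mathcal M$ rejects, $\gamma$ remains 0. If it accepts, the first step $(U_{m-1},g_{m-1})$ after $\varphi$ changes sets $\gamma=-1$, and later steps leave $\gamma$ unchanged. Such a step occurs, because the run ends with one. At the end, $h[Y_{m-1}]=-\gamma\ell_{m-1}$ is therefore positive if $\mathcal M$ accepts and zero otherwise.

The variable of $h$ has not entered the basis so far. The next source row is $Y_{m-1}$, in which no other column is positive. Gomory's algorithm thus pivots on $h$ if $\mathcal M$ accepts, and stops otherwise.

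Glover's algorithm, applied to (1), makes one more pivot and reaches (2) with $q=Y_{m-1}$. Every column other than that of $h$ then has a nonpositive special entry and a nonnegative reduced cost. The column of $h$ has special entry $h[Y_{m-1}]$ and reduced cost $2-4h[Y_{m-1}]$. It enters if $\mathcal M$ accepts, and the algorithm stops otherwise.

As in Section 2.2, appending upper bounds makes the programs binary without affecting these decisions. The construction is primitive recursive. □

## 5. Conclusion

We showed that, with the rules of Section 2.1, the all-integer algorithms of Gomory and Glover have Ackermannian worst-case running time, and that predicting their pivots is Ackermann-complete. The growth comes from rounding. Each cut slightly weakens the coefficients of some nonbasic variables, and the accumulated loss determines how long later phases last. Corollary 8 shows that lifting can remove this effect entirely on some instances.

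Three questions remain. First, our runs visit points far outside the original bounds, whose rows have the lowest priority. Cyclic source row rules may therefore behave very differently. Second, we have not determined the worst case of MGA. Third, in dimension $n$ the exact level of the hierarchy lies between about $n/10$ and $n+5$, and it remains to locate it.

## Appendix

**Proposition 12** Let $c\ge0$ and $\Delta\ge1$ be integers. Let $v^0,\dots,v^{T-1}$ be integer vectors whose affine hull has dimension at most $n$. Assume that

1. for $t<T-1$, we have $v^{t+1}\prec v^t$, and $v^t$ is nonnegative in the first coordinate where the two differ;
2. every entry of $v^t$ is at most $F_c^t(\Delta)-2$.

Then $F_c^T(\Delta)\le F_{c+n}(\Delta)$.

**Proof** We use induction on $n$. The case $T=1$, which includes $n=0$, is immediate.

Otherwise, consider the first coordinate that is not constant. It is nonincreasing, and all its values but the last lie in $\{0,\dots,\Delta-2\}$. It therefore divides the sequence into at most $\Delta$ blocks, each of affine dimension at most $n-1$. For a block with indices $t,\dots,t'-1$, induction gives $F_c^{t'}(\Delta)\le F_{c+n-1}(F_c^t(\Delta))$. Composing these bounds yields $F_c^T(\Delta)\le F_{c+n-1}^\Delta(\Delta)=F_{c+n}(\Delta)$. □

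**Proof of Theorem 9** If all entries are at most $E$ in absolute value, a pivot of either algorithm leaves them at most $E^2+E$.

*Gomory's algorithm.* Let $v^t$ be column 0 after $t$ pivots. These vectors lie in an affine space of dimension $n$ and decrease lexicographically. A pivot increases the topmost negative entry, so the first entry that changes lies above it and is nonnegative. Proposition 12 applies to every initial segment of the run, with $c=2$ and $\Delta+2$ in place of $\Delta$. The number of pivots and all entries are thus at most $F_{n+2}(\Delta+2)\le F_{n+3}(\Delta)$.

*Glover's algorithm.* We use two facts from the classical convergence proof (Glover 1968, Garfinkel and Nemhauser 1972). Whenever Step 2 is reached, $k$ exists and $a_{0k}<0$. Also, $\nu$ increases strictly in the lexicographic order from each iteration to the next.

Call a tableau a *checkpoint* if a new source row is chosen in it under (b) or (c). The initial tableau is one, unless it is optimal. After a checkpoint, the algorithm makes one series of pivots with the chosen row. It then makes a possibly empty series with the special row under (a), and reaches the next checkpoint or stops.

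Let the *size* $E$ be the largest of $\Delta$, the number of pivots so far, and the absolute values of all entries so far. After a pivot with source row $q$, all nonbasic entries of that row are smaller than the previous $a_{qk}$. A series that starts at size $E$ therefore has at most $E$ pivots. It ends at size at most
$$(E+1)^{2^E}\le2^{E2^E}\le F_2^2(E).$$
Two series end at size at most $F_2^4(E)\le F_3(E)$. Hence the size at checkpoint $t=0,1,\dots$ is at most $F_3^t(\Delta)$.

Let $\zeta$ be the objective gain since the start, so that $0\le\zeta\le\Delta M$. Let $\bar a_0$ be column 0 with its objective entry replaced by 0. To each checkpoint, attach the vector
$$v=\big(\Delta M-\zeta,\ \ M!\,(\bar a_0-\nu)\big).$$
It is integral because $1\le a_{*k}\le a_{*0}\le M$. It is an affine function of $\zeta$ and $a_0-\nu$, so these vectors have affine dimension at most $n+1$. At size $E$, its entries are at most $2E\cdot E!\le F_3(E)-2$.

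We verify condition 1 of Proposition 12. If a nondegenerate pivot occurs between two consecutive checkpoints, the first coordinate decreases, and this coordinate is nonnegative. Otherwise $a_0$ is constant, and $v$ decreases lexicographically because $\nu$ increases.

In the latter case, suppose that $v$ has a negative coordinate at the earlier checkpoint, and let $q$ be the topmost such row. Then $q\ne0$, and case (b) uses $q$ until $\nu_q$ has decreased. Since $\nu$ increases lexicographically, its part above row $q$ must have increased. The first coordinate in which the two vectors differ therefore lies above $q$ and is nonnegative.

Proposition 12, with $c=3$ and initial bound $F_3(\Delta)$, shows that any number $T$ of checkpoints satisfies
$$F_3^{T+1}(\Delta)\le F_{n+4}(F_3(\Delta))\le F_{n+5}(\Delta).$$
The run is therefore finite, and its final size is at most $F_3^T(\Delta)$. □

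**Proof of Proposition 10** We rewrite the programs in three stages.

First, represent each variable $u$ as $u^{(0)}+u^{(1)}$. Let every assignment of $\Pi_i$ write to a fresh temporary variable, and let later assignments read the most recent temporary in place of $u$. At the end of $\Pi_i$, for each $u$ that it assigned, set $u^{(i)}$ to the last temporary for $u$ minus $u^{(1-i)}$. Delete variables that are never assigned, since they remain 0. Each variable is now the target of exactly one assignment and does not occur on its right-hand side.

Second, let $D$ be a common denominator of all coefficients and constants. Follow each assignment $u\leftarrow\lfloor L\rfloor$ by $\bar u\leftarrow\lfloor-L+1-1/D\rfloor$. Since $L$ takes values in $\frac1D\mathbb Z$, this gives $\bar u=-u$. By exchanging variables with their negatives on the right-hand sides, make all coefficients nonnegative.

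Third, choose an integer $Q$ larger than every coefficient. Replace each variable by $Q$ copies, assigned consecutively by the same formula. Replace each occurrence on a right-hand side by the average of the copies. All coefficients now lie in $[0,1)$, and all coefficients and constants are multiples of $1/(DQ)$.

Every assignment thus has the form (7) with $\lambda_r=DQ$ and $-\lambda_r<G_{rr'}\le0$. Place the targets of $\Pi_i$ in $K_i$, in order of execution. If $u$ is assigned only by $\Pi_0$, then $u^{(1)}=0$, and any copy of $u^{(0)}$ holds $u$. □

## References

Adler, I., C. Papadimitriou, A. Rubinstein. 2014. On simplex pivoting rules and complexity theory. *Proc. IPCO 2014*. arXiv:1404.3320.

Arnold, L. R., M. Bellmore. 1974. Iteration skipping in primal integer programming. *Oper. Res.* **22** 129–136.

Björner, A., L. Lovász, P. W. Shor. 1991. Chip-firing games on graphs. *European J. Combin.* **12** 283–291.

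Dey, S. S., J.-P. P. Richard. 2009. Linear-programming-based lifting and its application to primal cutting-plane algorithms. *INFORMS J. Comput.* **21** 137–150.

Fearnley, J., R. Savani. 2015. The complexity of the simplex method. *Proc. STOC 2015*.

Figueira, D., S. Figueira, S. Schmitz, P. Schnoebelen. 2011. Ackermannian and primitive-recursive bounds with Dickson's lemma. *Proc. LICS 2011*.

Finkel'shtein, Yu. Yu. 1970. An estimate of the number of iterations for Gomory's all-integer algorithm (in Russian). *Dokl. Akad. Nauk SSSR* **193**.

Garfinkel, R. S., G. L. Nemhauser. 1972. *Integer Programming*. Wiley, New York.

Glover, F. 1968. A new foundation for a simplified primal integer programming algorithm. *Oper. Res.* **16** 727–740.

Gomory, R. E. 1963. An all-integer integer programming algorithm. J. F. Muth, G. L. Thompson, eds., *Industrial Scheduling*. Prentice-Hall, 193–206.

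Jeroslow, R. G., K. O. Kortanek. 1971. On an algorithm of Gomory. *SIAM J. Appl. Math.* **21** 55–60.

Lee, J. 2026. Pivot-rule-agnostic finite Gomory methods for pure- and mixed-integer linear optimization. arXiv:2612.37582.

Letchford, A. N., A. Lodi. 2002. Primal cutting plane algorithms revisited. *Math. Methods Oper. Res.* **56** 67–81.

Mathis, S. J. 1971. A counterexample to the rudimentary primal integer programming algorithm. *Oper. Res.* **19** 1518–1522.

Nourie, F. J., E. R. Venta. 1982. An upper bound on the number of cuts needed in Gomory's method of integer forms. *Oper. Res. Lett.* **1** 129–133.

Pudlák, P. 1997. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symbolic Logic* **62** 981–998.

Schmitz, S. 2016. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* **8**(1). arXiv:1312.5686.

Schnoebelen, P. 2010. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *Proc. MFCS 2010*.

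Young, R. D. 1965. A primal (all-integer) integer programming algorithm. *J. Res. Nat. Bur. Standards* **69B** 213–250.

Young, R. D. 1968. A simplified primal (all-integer) integer programming algorithm. *Oper. Res.* **16** 750–782.
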